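# Multichannel Box-car Deconvolution with Long Range Dependence: The Best $L^p$ Exponent that Badly Approximable Widths Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study periodic box-car deconvolution from $M\ge2$ channels whose errors are independent fractional Brownian motions with Hurst parameters in $[1/2,1)$. Kulik, Sapatinas and Wishart bounded the $L^p$-risk when the widths form a badly approximable tuple with a badly approximable entry. We determine the best exponent that this hypothesis can guarantee, for $1\le p<\infty$ and balls of $\mathcal B^s_{\pi_0,r}$ with $s>(1/\pi_0-1/p)_+$. It is always larger than their exponent, and an adaptive estimator attains it up to logarithms. Conversely, there are widths satisfying the hypothesis for which, along infinitely many sample sizes, no estimator exceeds it by more than an arbitrarily small amount. With unequal Hurst parameters, such widths can be polynomially worse than random ones. The main step is to construct badly approximable tuples whose initial sub-tuples are all, with one common denominator, almost as well approximable as transference permits.

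## 1. Introduction

A real $1$-periodic function $f$ is observed through a fixed number $M\ge 2$ of channels,
$$dY_\ell(t)=f*g_\ell(t)\,dt+\sigma_\ell n^{-\alpha_\ell/2}\,dB_{H_\ell}(t),\qquad t\in[0,1],\quad \ell=1,\dots,M. \tag{1}$$
The $B_{H_\ell}$ are independent fractional Brownian motions with $H_\ell=1-\alpha_\ell/2$, ordered so that $1\ge\alpha_1\ge\dots\ge\alpha_M>0$. The kernel $g_\ell$ is a box-car of width $c_\ell\in(0,1)$, with Fourier coefficients $g_{m,\ell}=\sin(\pi mc_\ell)/(\pi mc_\ell)$. All of $\alpha_\ell$, $c_\ell$ and $\sigma_\ell>0$ are known.

Let $\|y\|$ be the distance from $y$ to $\mathbb Z$. A tuple $c\in\mathbb R^M$ is *badly approximable* (BA) if $\inf_{q\ge1}q^{1/M}\max_\ell\|qc_\ell\|>0$. The usual hypothesis on the widths, introduced by De Canditiis and Pensky [8], is:

**(A)** $c=(c_1,\dots,c_M)$ is a BA tuple, and one of the $c_\ell$ is a BA number.

Put $b=\min(p,\pi_0)$ and
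$$\varrho_0(\beta)=\min\Big\{\frac{\alpha_M sp}{2s+\beta},\ \frac{\alpha_M(sp-p/b+1)}{2s-2/b+\beta}\Big\}.$$
Under (A), Theorem 2 of Kulik, Sapatinas and Wishart [15] bounds the $L^p$-risk on $\mathcal B^s_{\pi_0,r}$ with the exponent $\varrho_0(2+1/M+\alpha_1)$. We find the largest exponent $\varrho^*$ that can replace it.

Two cases with $\pi_0\ge p$ show what the answer looks like. For two channels,
$$\varrho^*=sp\,\max\Big\{\frac{\alpha_1}{2s+5+\alpha_1},\ \frac{\alpha_2}{2s+2+\alpha_2}\Big\}. \tag{2}$$
Next, suppose that $M_0$ channels share the index $\alpha$ and that the others have sufficiently strong dependence, as specified in Corollary 2. Then
$$\varrho^*=\frac{\alpha sp}{2s+2\nu+\alpha},\qquad \nu=\max\Big\{1,\ \frac{M+1}{M_0}-\frac12\Big\}. \tag{3}$$

The bounds of [8, 15] have degree of ill-posedness $1+1/(2M)$, which decreases with $M$. The sharp degree in (3) grows with $M$ when $M_0$ is fixed. It equals $1$ only if $M_0\ge 2(M+1)/3$, whereas two good channels already achieve $\nu=1$ for almost all widths (Remark 1).

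### 1.1. The effect of unequal Hurst parameters

The information about frequency $m\neq0$ has order
$$|m|^{-1}\sum_{\ell=1}^M (n/|m|)^{\alpha_\ell}\|mc_\ell\|^2. \tag{4}$$
Bad approximability controls the largest of the numbers $\|mc_\ell\|$. When the $\alpha_\ell$ differ, that number may belong to a channel of negligible weight in (4). We therefore need to know how small the other numbers can be, and how often. Both questions are governed by
$$\omega_k=\frac{M+1-k}{k},\qquad k=1,\dots,M.$$

### 1.2. Related works

For one channel, white noise and a BA width, Johnstone and Raimondo [11] found the degree of ill-posedness $3/2$ over ellipsoids. Upper bounds in $L^p$ are given in [10]. Pensky and Sapatinas [17, 18] obtained or approached the degree $1$ by letting $M$ grow with $n$. Minimax results for several channels under long memory appear in [4], where $M$ may depend on $n$, and in [2, 3] for smooth kernels. We know of no earlier determination of the worst case under (A) for fixed $M\ge2$.

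Badziahin, Pollington and Velani [1] showed that $c_1$ can be completed to a BA pair if $\inf_q q^2\|qc_1\|>0$. For $M=2$ this gives the first inequality of Theorem 3(ii) below, but not both inequalities with the same $q$.

Our construction uses quantitative non-divergence [13, 14] and a drift inequality in the style of Eskin, Margulis and Mozes [9]. The idea of controlling future obstructions with a second diagonal flow is due to Beresnevich, Nesharim and Yang [5]. Our estimator uses the channel weights of [15] and subdivides frequency bands by noise level, in the spirit of Kalifa and Mallat [12].

### 1.3. Structure of the paper

Section 2 collects background and Section 3 defines the estimator. The results are stated in Section 4 and discussed in Section 5. The proofs are in Section 6 and Appendix A.

## 2. Preliminaries

### 2.1. Besov balls and the noise

Throughout,
$$1\le p<\infty,\qquad 1\le\pi_0\le\infty,\qquad 0<r\le\infty,\qquad s>1/b-1/p. \tag{5}$$
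Let $\mathcal F$ be a ball about $0$, of fixed radius, in the periodic space $\mathcal B^s_{\pi_0,r}$. The minimax risk is
$$R_n(c)=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|_p^p.$$
Constants in $\lesssim$ and $\asymp$ never depend on $n$ or on $f\in\mathcal F$.

We use two standard facts.

- Each $f\in\mathcal F$ can be approximated by trigonometric polynomials of degree less than $N$ with error $O(N^{-s})$ in $L^b$, and with error $O(N^{-s+1/b-1/p})$ in $L^p$.
- A function with spectrum in $N/2\le|m|\le3N$ has Besov norm $\lesssim N^s\|f\|_{\pi_0}$.

Write $e_m(t)=e^{2\pi imt}$ and $\langle m\rangle=\max(1,|m|)$. Define
$$I_m=\sum_\ell n^{\alpha_\ell}\langle m\rangle^{1-\alpha_\ell}g_{m,\ell}^2,$$
which has the order (4) for $m\ne0$. We do not assume that the Fourier coefficients of the noise are independent. The following comparison is enough.

**Lemma 1.** *For real $\varphi\in L^2[0,1]$ with Fourier coefficients $\varphi_m$,*
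$$\operatorname{Var}\int_0^1\varphi\,dB_{H_\ell}\asymp\sum_m\langle m\rangle^{\alpha_\ell-1}|\varphi_m|^2 .$$
*The Kullback–Leibler divergence between the laws of (1) under $f$ and $f+\varphi$ is $\lesssim\sum_mI_m|\varphi_m|^2$.*

### 2.2. Lattices and Bohr sets

Put $\mu=1/M$. On $\mathbb R^{M+1}$, with basis $\mathbf e_0,\dots,\mathbf e_M$, define
$$u_c\xi=\Big(\xi_0+\sum_{k=1}^M c_k\xi_k,\ \xi_1,\dots,\xi_M\Big),\qquad a_t=\operatorname{diag}(e^t,e^{-\mu t},\dots,e^{-\mu t}),\qquad \Lambda_c=u_c\mathbb Z^{M+1}.$$
Let $|\cdot|$ be the maximum norm, and let $\lambda_1(\Lambda)$ be the least norm of a non-zero vector of $\Lambda$. By Khintchine's transference principle [19, Ch. IV] and Dani's correspondence [7],
$$c\text{ is BA}\iff\inf_{i\in\mathbb Z^M\setminus\{0\}}|i|^M\|i\cdot c\|>0\iff\inf_{t\ge0}\lambda_1(a_t\Lambda_c)>0. \tag{6}$$
A *$k$-vector of $\Lambda$* is an exterior product $W$ of $k$ independent vectors of $\Lambda$. Minkowski's theorem gives
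$$|W|\gtrsim\lambda_1(\Lambda)^k. \tag{7}$$

The *Bohr sets* of $c$ are
$$B(N,\delta)=\{m\in\mathbb Z:\ |m|\le N,\ \|mc_\ell\|\le\delta_\ell\text{ for all }\ell\}.$$
For each fixed $C\geq 1$,
$$\#B(CN,C\delta)\lesssim\#B(N,\delta). \tag{8}$$
To see this, divide the larger box into boundedly many cells with sides $N,\delta_1,\dots,\delta_M$ and take differences within each cell.

## 3. Construction of the adaptive estimator

Let $c$ be BA. With $y_{m,\ell}=\int_0^1\overline{e_m}\,dY_\ell$, an unbiased estimator of $f_m$ is
$$\tilde f_m=I_m^{-1}\sum_\ell n^{\alpha_\ell}\langle m\rangle^{1-\alpha_\ell}g_{m,\ell}\,y_{m,\ell}.$$
Let $\chi(t)=\min\{1,(2-|t|)_+\}$. For $0\le j\le\log_2n$ and $k\in\mathbb Z$, put
$$\delta_\ell^{j,k}=\min\{1,\ 2^{k/2}(2^j/n)^{\alpha_\ell/2}\},\qquad \beta_{j,k}(m)=\prod_\ell\chi\big(\|mc_\ell\|/\delta^{j,k}_\ell\big),$$
$$\phi_{j,k}(m)=\big(\chi(2^{-j}m)-\chi(2^{1-j}m)\big)\big(\beta_{j,k}(m)-\beta_{j,k-1}(m)\big).$$
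Define
$$\tilde f_{j,k}=\sum_m\phi_{j,k}(m)\tilde f_me_m,\qquad v_{j,k}^2=\max_t\operatorname{Var}\tilde f_{j,k}(t).$$
The variances do not depend on $f$. The estimator thresholds each piece pointwise:
$$\hat f_n(t)=\tilde f_0+\sum_{j,k}\tilde f_{j,k}(t)\,\mathbb 1\{|\tilde f_{j,k}(t)|>v_{j,k}\log n\}. \tag{9}$$
It does not use $s$, $\pi_0$, $r$, $p$ or the radius of $\mathcal F$.

## 4. Upper and lower bound results

For $x\ge0$ and $w_1\ge\dots\ge w_M\ge0$, set $\kappa_0=0$ and
$$\kappa_k(x,w)=\max_{1\le j\le k}\frac{j(x+w_j)}{M+1},\qquad d(x,w)=\max_{0\le k\le M}\Big\{x-\kappa_k(x,w)-\sum_{\ell>k}w_\ell\Big\}.$$
For $x\in[0,1]$ and $z\in\mathbb R$, take
$$w_\ell=\tfrac12\big((1-x)\alpha_\ell-z\big)_+,\qquad d=d(x,w),\qquad h=\tfrac12(x+d-z).$$
Call $(x,z)$ *admissible* if $w_j\le\omega_jx$ for all $j$. This is equivalent to $\kappa_M\le x$, and it implies $d\ge0$. Define
$$E(x,z)=\max\{-ph,\ \ sbx-(p-b)h,\ \ spx-(p/b-1)d\},\qquad \varrho^*=\min_{(x,z)\text{ admissible}}E(x,z). \tag{10}$$
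The function $E$ is continuous and piecewise linear. The minimum exists because admissibility forces $z\ge-2M$, and $E$ is non-decreasing in $z$ for $z\ge1$.

In this parametrisation, $n^d$ bounds the number of frequencies of size $n^x$ with information at most $n^{z-x}$, and $n^h$ is the corresponding noise level.

**Theorem 1.** *Assume (5) and let $c$ be any BA tuple. Then, for $n\ge3$,*
$$\sup_{f\in\mathcal F}\mathbb E\|\hat f_n-f\|_p^p\le C(\log n)^{3p}\,n^{-\varrho^*}.$$

**Theorem 2.** *For every $\varepsilon>0$, every non-empty open subset of $(0,1)^M$ contains a tuple $c$ satisfying (A) with the following property. For all Hurst parameters in (1) and all parameters in (5),*
$$R_n(c)\ge n^{-\varrho^*-p(s+1)\varepsilon}\quad\text{for infinitely many }n.$$

Thus $\varrho^*$ is exactly the supremum of the exponents valid under (A). The tuples in Theorem 2 come from part (ii) of the next result. Part (i) is a classical transference argument.

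**Theorem 3.** *(i) If $c$ is BA, then $\max_{\ell\le k}\|qc_\ell\|\gtrsim q^{-\omega_k}$ for all $q\ge1$ and $1\le k\le M$.*

*(ii) For every $\varepsilon>0$, every non-empty open subset of $\mathbb R^M$ contains a BA tuple $c$ such that $c_M$ is a BA number and, for infinitely many $q$,*
$$\|qc_k\|\le q^{-\omega_k+\varepsilon}\quad\text{for all }k=1,\dots,M.$$

**Corollary 1.** *Under (5), $\varrho^*\ge\varrho_0(2+\alpha_M)>\varrho_0(2+1/M+\alpha_1)$. Hence the exponent of [15] is not sharp in either the dense or the sparse region.*

**Corollary 2.** *If $\pi_0\ge p$, then $\varrho^*=sp/(1+U^*)$, where $U^*=\max\{U,U_0,\dots,U_{M-2}\}$,*
$$U=\min_{1\le j\le M}\frac{2s+1+2\omega_j}{\alpha_j},$$
$$U_k=\min\Bigg\{\min_{0\le j\le k}\frac{4s+4-\frac{2j}{M+1}}{\alpha_{k+1}+\alpha_{k+2}+\frac{j(\alpha_j-\alpha_{k+2})}{M+1}},\ \ \min_{1\le j\le k+1}\frac{2\omega_j}{\alpha_j-\alpha_{k+2}}\Bigg\}.$$
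*Here $\alpha_0=1$, and division by zero gives $\infty$. In particular, (2) holds for $M=2$. Formula (3) holds if $\alpha_1=\dots=\alpha_{M_0}=\alpha$ and $\alpha_\ell\le\alpha(2s+1)/(2s+1+2M)$ for $\ell>M_0$.*

**Remark 1 (random widths).** Let $\pi_0\ge p$ and $\bar\alpha=(\alpha_1+\alpha_2)/2$. For Lebesgue-almost every $c$,
$$R_n(c)\le n^{-\bar\varrho+o(1)},\qquad\bar\varrho=sp\max\Big\{\frac{\alpha_1}{2s+3+\alpha_1},\ \frac{\bar\alpha}{2s+2+\bar\alpha}\Big\}.$$

To prove this, let $S_N=\sum_{1\le m\le N}(\|mc_1\|\|mc_2\|)^{-1}$. For $0<\theta<1$ we have $\int S_N^\theta\,dc\lesssim N$. The Borel–Cantelli lemma along dyadic $N$ gives $S_N\le N^{1+o(1)}$ almost everywhere, and hence also $\sum_{m\le N}\|mc_1\|^{-2}\le N^{2+o(1)}$. By (4) and the inequality of arithmetic and geometric means,
$$V_N:=\sum_{|m|\le2N}I_m^{-1}\lesssim N^{o(1)}\min\{n^{-\alpha_1}N^{3+\alpha_1},\ n^{-\bar\alpha}N^{2+\bar\alpha}\}.$$
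The estimator $\sum_m\chi(m/N)\tilde f_me_m$ has risk $\lesssim V_N^{p/2}+N^{-sp}$. Optimising $N$ gives the claim.

We have $\bar\varrho>\varrho^*$ in (2) whenever $\alpha_1>\alpha_2$, and in (3) whenever $M_0<2(M+1)/3$. For example, let $M=2$, $p=\pi_0=2$, $s=1$ and $(\alpha_1,\alpha_2)=(1,1/2)$. The exponent of [15] is $2/11$, the best exponent under (A) is $1/4$, and almost all widths have exponent at least $1/3$.

## 5. Conclusion

The box-car bound of [15] can be improved to the exponent (10), and under its own hypothesis it cannot be improved further. When the channels differ in memory, bad approximability of the tuple can be a weaker safeguard than choosing the widths at random.

We have not optimised the logarithmic factor, and we do not know whether a single tuple serves for every $\varepsilon$ in Theorem 2. In our examples the BA entry is the width of the channel with the strongest dependence. The worst case under the stronger hypothesis that every entry is BA is not determined here.

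## 6. Proofs

### 6.1. Counting poorly observed frequencies

*Proof of Theorem 3(i).* Let $p_\ell$ be the integer nearest to $qc_\ell$. By the box principle there is a non-zero $i\in\mathbb Z^k$ with $|i|\le q^{1/k}$ such that $q$ divides $\sum_{\ell\le k} i_\ell p_\ell$. Then (6) gives
$$q^{-M/k}\lesssim\Big\|\sum_{\ell\le k}i_\ell c_\ell\Big\|\le kq^{1/k-1}\max_{\ell\le k}\|qc_\ell\|.\qquad\square$$

**Proposition 1.** *Let $c$ be BA. Let $N=n^x$ and $\delta_\ell=n^{-w_\ell}$, where $x\ge0$ and $w_1\ge\dots\ge w_M\ge0$. Then $\#B(N,\delta)\le C(1+n^{d(x,w)})$, with $C$ depending only on $c$.*

*Proof.* Put $X_\ell=1/\delta_\ell$ and
$$\mathcal P=\{\xi:\ |\xi_0|\le1/N,\ |\xi_\ell|\le X_\ell\text{ for }1\le\ell\le M\}.$$
Take a Schwartz function $\varphi\ge\mathbb 1_{[-1,1]}$ whose Fourier transform is supported in $[-1,1]$. Sum $\varphi(m/N)\prod_\ell\varphi((p_\ell-mc_\ell)/\delta_\ell)$ over all integers $m,p_1,\dots,p_M$. Poisson summation gives
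$$\#B(N,\delta)\lesssim\frac N{X_1\cdots X_M}\,\#(\Lambda_c\cap\mathcal P). \tag{11}$$

For a subspace $V$ spanned by vectors of $\Lambda_c$, write
$$\mathcal V(V)=\frac{\operatorname{vol}(\mathcal P\cap V)}{\operatorname{covol}(\Lambda_c\cap V)}.$$
Let $V_k$ be the span of $\Lambda_c\cap\mathcal P$, where $k$ is its dimension. If $k=0$, then (11) gives the term $k=0$ of $d(x,w)$.

Otherwise we use Blichfeldt's inequality (see [20, §3.5]). It bounds the number of lattice points in a symmetric convex body by a dimensional constant times volume over covolume, provided those points span the space. Thus $\#(\Lambda_c\cap\mathcal P)\lesssim\mathcal V(V_k)$. If $k=M+1$, the right side of (11) is $O(1)$.

Now let $1\le k\le M$, and let $j\le k$ attain the maximum defining $\kappa_k$. We lower the dimension from $k$ to $j$. Suppose that $V_i$, of dimension $i>j$, has been defined.

- If $\xi_i,\dots,\xi_M$ all vanish on $V_i$, then $V_i=\operatorname{span}(\mathbf e_0,\dots,\mathbf e_{i-1})$ and $\mathcal V(V_i)=2^iX_1\cdots X_{i-1}/N$. We stop.
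- Otherwise, choose $\ell\ge i$ such that $\xi_\ell$ does not vanish on $V_i$, and put $V_{i-1}=V_i\cap\{\xi_\ell=0\}$. The coordinate $\xi_\ell$ is integer-valued on $\Lambda_c$, and the central section of a symmetric convex body is the largest among parallel sections. Hence $\mathcal V(V_i)\le2X_i\mathcal V(V_{i-1})$.

If we stop early, then $\mathcal V(V_k)\lesssim X_1\cdots X_M/N$, and (11) is again $O(1)$.

If we reach $V_j$, put $Y=(NX_j)^{1/(M+1)}$ and apply $a_t$, with $e^t=Y^M$, to the lattice, the subspace and the box. This leaves $\mathcal V(V_j)$ unchanged. By (6) and (7), the new covolume is $\gtrsim1$. Since $Y^M/N=X_j/Y$, the $j$ longest half-sides of $a_t\mathcal P$ are $X_1/Y,\dots,X_j/Y$. Therefore $\mathcal V(V_j)\lesssim X_1\cdots X_j/Y^j$.

As $Y^j=n^{\kappa_k}$, we obtain $\mathcal V(V_k)\lesssim X_1\cdots X_k\,n^{-\kappa_k}$. Substitution in (11) gives the $k$th term of $d(x,w)$. $\square$

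### 6.2. Proof of Theorem 1

Fix $(j,k)$ with $\phi_{j,k}\not\equiv0$. Write $N=2^j=n^x$ and $2^k=n^z$, so that $\delta^{j,k}_\ell=n^{-w_\ell}$. The support of $\phi_{j,k}$ lies in $B(2N,2\delta^{j,k})\setminus\{0\}$.

Theorem 3(i) gives $w_i\le\omega_ix+C/\log n$ for all $i$. Hence $(x,z+2C/\log n)$ is admissible, and
$$n^{-E(x,z)}\lesssim n^{-\varrho^*},\qquad n^d\gtrsim1 .$$
Moreover, $z$ is bounded below and $2^{k-1}<n$, so there are $O(\log^2n)$ non-zero pieces. By (8) and Proposition 1, the support of $\phi_{j,k}$ has $O(n^d)$ elements.

On this support $\beta_{j,k-1}(m)<1$, so $\|mc_\ell\|>\delta_\ell^{j,k-1}$ for some $\ell$. Thus $I_m\gtrsim n^{z-x}$. Lemma 1 and the independence of the channels give
$$v_{j,k}^2\lesssim\sum_m\phi_{j,k}(m)^2/I_m\lesssim n^{2h}.$$

Next we bound the kernel $\Phi=\sum_m\phi_{j,k}(m)e_m$. For $\delta\le1$, the periodic function $y\mapsto\chi(\|y\|/\delta)$ has squared $L^2$ norm $O(\delta)$, and its derivative has squared norm $O(1/\delta)$. Split its Fourier series at frequency $1/\delta$ and apply the Cauchy–Schwarz inequality. This shows that its coefficients have uniformly bounded absolute sum.

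Consequently $\beta_{j,k}$ is the Fourier transform of a measure of bounded total variation. The de la Vallée Poussin kernels are bounded in $L^1$, so $\|\Phi\|_1\lesssim1$. Also $\|\Phi\|_\infty\lesssim n^d$.

Let $f_{j,k}=\Phi*f=\mathbb E\tilde f_{j,k}$. Convolution with $\Phi$ annihilates polynomials of degree less than $N/2$. The inequalities of Young and Hölder therefore give
$$\|f_{j,k}\|_b\lesssim N^{-s},\qquad\|f_{j,k}\|_\infty\lesssim n^{d/b}N^{-s}.$$

Put $\lambda=v_{j,k}\log n$. If the noise in $\tilde f_{j,k}(t)$ has modulus at most $\lambda/2$, the thresholding error is at most $2\min\{|f_{j,k}(t)|,\lambda\}$. Otherwise the error is at most three times that modulus. By the Gaussian tail bound, this second case contributes less than any power of $1/n$. Finally,
$$\begin{aligned}\int_0^1\min\{|f_{j,k}|,\lambda\}^p&\le\min\big\{\lambda^p,\ \|f_{j,k}\|_b^b\lambda^{p-b},\ \|f_{j,k}\|_b^b\|f_{j,k}\|_\infty^{p-b}\big\}\\&\lesssim(\log n)^pn^{-E(x,z)}.\end{aligned}$$
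By Minkowski's inequality, the pieces together contribute $O((\log n)^{3p}n^{-\varrho^*})$.

With $J=\lfloor\log_2n\rfloor$, the multipliers $\phi_{j,k}$ sum to $\chi(2^{-J}m)$ for $m\ne0$. The constant term contributes $O(n^{-p\alpha_1/2})$, and truncation contributes $O(n^{-(sp-p/b+1)})$. These two exponents are $E(0,\alpha_1)$ and $E(1,0)$, and both points are admissible. $\square$

### 6.3. Construction of the widths: proof of Theorem 3(ii)

We repeatedly freeze $c_1,\dots,c_{M-1}$ very near a rational point and maintain bad approximability by moving $c_M$ alone. In this subsection, implied constants depend only on $M$ and $\varepsilon$.

We use the following case of quantitative non-divergence [13, Theorem 2.2].

**(QN)** Let $F:\mathbb R^a\to GL_D(\mathbb R)$ have constant determinant, and suppose that all its exterior powers are affine functions. Suppose that $\sup_{v\in[0,1]^a}|F(v)W|\ge\rho^k$ for every $k$-vector $W$ of $\mathbb Z^D$, $1\le k\le D$. Then, for $0<\theta\le1$, the set $\{v\in[0,1]^a:\lambda_1(F(v)\mathbb Z^D)<\theta\rho\}$ has measure at most $C_{a,D}\theta$.

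This case applies because affine functions are $(C,1)$-good, and rescaling reduces to determinant one. Integrating the bound gives
$$\int_{[0,1]^a}\lambda_1(F(v)\mathbb Z^D)^{-1/2}dv\lesssim\rho^{-1/2}. \tag{12}$$
The exterior powers of $u_v$ are affine in $v$, because $u_v-I$ has range in $\mathbb R\mathbf e_0$.

Assume $\varepsilon<\mu$ and set
$$\gamma=\frac{\varepsilon\mu}{16(M+1)},\qquad\Delta_t=e^{-(1+\mu)t},\qquad G_l=\operatorname{diag}(e^l,e^{-\mu l},\dots,e^{-\mu l},e^l).$$
Then $a_tu_{\Delta_tv}=u_va_t$, the matrix $G_l$ commutes with $u_{y\mathbf e_M}$, and $(\det G_l)^{1/(M+1)}=e^{\mu l}$.

Let $\Gamma_t(y)$ be the planar lattice of vectors $(\Delta_t^{-1/2}(i_0+iy),\Delta_t^{1/2}i)$ with $i_0,i\in\mathbb Z$. Define
$$\Psi_t(c)=\sum_{l=0}^\infty\Big(\frac{e^{\gamma l}}{\lambda_1(G_la_t\Lambda_c)}\Big)^{1/2}+\lambda_1(\Gamma_t(c_M))^{-1/2}\in(0,\infty].$$
Let $\psi_t(c)$ be the sum of the term $l=0$ and the planar term. By (6), if $\psi_t(c)$ is bounded along an arithmetic progression of times, then both $c$ and $c_M$ are BA.

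Conjugating $u_{\tilde c-c}$ by $G_la_t$ gives a stability property.

**(S)** Let $0\le L\le\infty$. Suppose that $|\tilde c_M-c_M|\lesssim\Delta_t$ and $|\tilde c_k-c_k|\lesssim\Delta_{t+L}$ for $k<M$. Then replacing $c$ by $\tilde c$ changes the planar term of $\Psi_t$, and each term with $l\le L$, by a uniformly bounded factor.

**Lemma 2.** *There are constants $C_1,C_2\ge1$ such that, for all $c$, all $t\ge0$ and all integers $\tau\ge1$,*
$$\int_0^1\Psi_{t+\tau}(c+\Delta_ty\mathbf e_M)\,dy\le C_1\tau e^{-\gamma\tau/2}\Psi_t(c)+C_1, \tag{13}$$
$$\int_{[0,1]^{M-1}}\Psi_t\big(c+\Delta_t(v,0)\big)\,dv\le C_2\psi_t(c). \tag{14}$$

*Proof.* Put $\Lambda=a_t\Lambda_c$. The $l$th lattice on the left of (13) is $a_\tau u_{y\mathbf e_M}G_l\Lambda$.

Let $W$ be a $k$-vector of $G_l\Lambda$ with $k\le M$. For $i=0,1,2$, let $W_i$ be the Euclidean norm of those coordinates of $W$ that involve exactly $i$ of the indices $0,M$. By the Cauchy–Binet formula,
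$$W_0^2+\zeta W_1^2+\zeta^2W_2^2=\det(P+\zeta P'),$$
where $P,P'$ are positive semidefinite Gram matrices with positive definite sum. They can be diagonalised simultaneously, so the polynomial has only real roots. Hence
$$W_0W_2\le W_1^2. \tag{15}$$
Since $u_{y\mathbf e_M}$ sends $\mathbf e_M$ to $\mathbf e_M+y\mathbf e_0$,
$$\sup_{0\le y\le1}|a_\tau u_{y\mathbf e_M}W|\gtrsim e^{-\mu k\tau}\max\{W_0,\ e^{(1+\mu)\tau}W_1,\ e^{(1+\mu)\tau}W_2\}. \tag{16}$$

Let $\theta$ be the least integer in $[0,\tau]$ with $e^{(1+\mu)\theta}W_1\ge W_0$. If there is none, put $\theta=\tau$. When $\theta\ge1$, minimality and (15) give $e^{(1+\mu)\theta}W_2\lesssim W_1$. In every case, therefore,
$$\begin{aligned}|G_\theta W|&\asymp e^{-\mu k\theta}\max\{W_0,\ e^{(1+\mu)\theta}W_1,\ e^{2(1+\mu)\theta}W_2\}\\&\lesssim e^{-\mu k\theta}\max\{W_0,\ e^{(1+\mu)\theta}W_1,\ e^{(1+\mu)\theta}W_2\}.\end{aligned}$$
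If $\theta<\tau$, the entry $W_0$ can be omitted. Since $1+\mu-\mu k\ge\mu\ge\gamma k$, the left side of (16) is
$$\gtrsim e^{\gamma k(\tau-\theta)}|G_\theta W|\gtrsim\big(e^{\gamma(\tau-\theta)}\lambda_1(G_{l+\theta}\Lambda)\big)^k,$$
where the last step uses (7). Including the rank $M+1$, we may apply (12) with
$$\rho\asymp\min\Big\{e^{\mu l},\ \min_{0\le\theta\le\tau}e^{\gamma(\tau-\theta)}\lambda_1(G_{l+\theta}\Lambda)\Big\}.$$
The integral of the $l$th term in (13) is thus
$$\lesssim e^{(\gamma-\mu)l/2}+e^{-\gamma\tau/2}\sum_{\theta=0}^\tau\Big(\frac{e^{\gamma(l+\theta)}}{\lambda_1(G_{l+\theta}\Lambda)}\Big)^{1/2}.$$
For the planar term, (12) applies with $\rho\asymp\min\{1,e^{\tau/2}\lambda_1(\Gamma_t(c_M))\}$. Summing over $l$ proves (13).

For (14), let $W$ be a $k$-vector of $\Lambda$ with $k\le M$. The matrix $G_l$ multiplies every coordinate involving $0$ or $M$ by at least $e^{\mu l}$. Every other coordinate of $W$ occurs, up to sign, as the coefficient of some $v_j$ in a coordinate of $u_{(v,0)}W$ involving $0$. Hence
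$$\sup_v|G_lu_{(v,0)}W|\gtrsim e^{\mu l}|W|.$$
As $\lambda_1(\Lambda)\le1$, (12) applies with $\rho\asymp e^{\mu^2l}\lambda_1(\Lambda)$. The resulting series converges because $\gamma\le\mu^2/2$. The planar term is unchanged. $\square$

Put $K=4C_1$. Fix $\tau$ so large that
$$C_1\tau e^{-\gamma\tau/2}\le1/4,\qquad(\log2)/\tau\le\varepsilon\mu/4.$$
From now on all times are multiples of $\tau$. A *move* replaces $(t,c)$ by $(t+\tau,c+\Delta_ty\mathbf e_M)$ with $y\in[0,1]$. By (13), the mean of $\Psi$ after a uniformly random move is at most $(\Psi_t(c)+K)/4$.

**Lemma 3.** *Suppose that $\psi_t(c)\le K$. Then there are $t^+>t$, $c^+\in\mathbb R^M$, $\mathbf p\in\mathbb Z^M$ and an integer $q\ge e^t$ such that*

- *$|c^+-c|\lesssim\Delta_t$ and $\psi_{t^+}(c^+)\le K$;*
- *$\psi_{t'}(c^+)\lesssim1$ for $t\le t'\le t^+$;*
- *$|c_k^+-p_k/q|+\Delta_{t^+}\lesssim q^{-(1-\varepsilon)(M+1)/k}$ for $1\le k\le M$.*

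*Proof.* Let $T$ be a time that is large in terms of $t$.

*Step 1: many points remain good until time $T$.* Perturb $c$ at random as in (14). With probability at least $1/2$, this gives $\Psi_t\le2C_2K$. Then make random moves until time $T$. By Markov's inequality, each move preserves the bound $2C_2K$ with conditional probability at least $1/2$.

The final point has density at most $\Delta_t^{-M}$. By (S) with $L=\infty$, there is therefore a set $\mathcal S$ of points within $2\Delta_t$ of $c$ such that
$$\operatorname{vol}\mathcal S\ge\Delta_t^M2^{-1-T/\tau},\qquad\Psi_{t'}(c^*)\lesssim1\quad(c^*\in\mathcal S,\ t\le t'\le T).$$

*Step 2: many rational points lie near $\mathcal S$.* For $c^*\in\mathcal S$, the dual lattice of $a_T\Lambda_{c^*}$ consists of the vectors $(e^{-T}q,e^{\mu T}(\mathbf p-qc^*))$. By transference [6, Ch. XI], its covering radius is $\lesssim1/\lambda_1(a_T\Lambda_{c^*})\lesssim1$. So there are $q$ and $\mathbf p$ with
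$$e^T\le q\lesssim e^T,\qquad|c^*-\mathbf p/q|\lesssim\Delta_T. \tag{17}$$
Each pair $(q,\mathbf p\bmod q)$ serves a part of $\mathcal S$ of volume $O(e^{-(M+1)T})$, and there are $O(e^T)$ values of $q$. We can therefore fix $q$ such that the proportion of classes $\mathbf p\bmod q$ arising in (17) is
$$\gtrsim\Delta_t^Me^{-\varepsilon\mu T/4}. \tag{18}$$

*Step 3: few rational points lead to a later obstruction.* Let $T_0$ be the last time not exceeding $(1-\varepsilon)T$, and put $\eta_k=e^{-(M+1)T_0/k}$. For large $T$ we have $T_0\ge t$ and $\eta_k\le\Delta_T$ for $k<M$.

Let $\tilde c=\mathbf p/q+(y_1,\dots,y_{M-1},0)$, where $\mathbf p$ is uniform modulo $q$ and $y_k$ is uniform on $[0,\eta_k]$, all independently. We claim that
$$\mathbb P\big\{\lambda_1(G_la_{T_0}\Lambda_{\tilde c})\le e^{2\gamma l}\text{ for some }l>T-T_0\big\}\lesssim e^{-\varepsilon\mu T/2}. \tag{19}$$

Fix such an $l$, and put
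$$R=e^{2\gamma l},\qquad\delta=Re^{-T_0-l},\qquad X=Re^{\mu(T_0+l)}.$$
Then $\delta<1$ and $\delta X^M=R^{M+1}=e^{\varepsilon\mu l/8}$. The event for this $l$ requires a non-zero $i\in\mathbb Z^M$ with
$$\|i\cdot\tilde c\|\le\delta,\qquad|i_k|\le X\ \ (k<M),\qquad|i_M|\le\delta/\eta_M=e^{-(1+\mu)l}X.$$

Let $i_k$ be the last non-zero entry of $i$, and put $g=\gcd(i_k,q)$. Modulo $1$, the variable $i_kp_k/q$ is uniform on the multiples of $g/q$. Conditioning on the other coordinates gives
$$\mathbb P\{\|i\cdot\tilde c\|\le\delta\}\lesssim\delta+\frac gq\min\Big\{1,\frac\delta{|i_k|\eta_k}\Big\}. \tag{20}$$
For $k<M$, the minimum comes from averaging over $y_k$. For $k=M$, it equals $1$.

The first terms of (20), summed over $i$, contribute
$$\lesssim\delta X^{M-1}(1+\delta/\eta_M)\lesssim R^{M+1}e^{-\mu l}\le e^{-\mu l/2}.$$

For the second terms, let $\mathrm{div}(q)=e^{o(T)}$ be the number of divisors of $q$. We have
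$$\sum_{1\le j\le Z}\gcd(j,q)\le Z\,\mathrm{div}(q),\qquad\sum_{1\le j\le X}\frac{\gcd(j,q)}j\le(1+\log X)\,\mathrm{div}(q).$$
The vectors with a given $k$ therefore contribute
$$\lesssim q^{-1}\mathrm{div}(q)(1+\log X)\min\{X^k,\ X^{k-1}\delta/\eta_k\}.$$
With $\zeta=Xe^{-T_0/k}\ge e^{\mu l-T}$, the last minimum is at most
$$R^{M+1}e^{T_0}\min\{\zeta^k,\zeta^{k-1-M}\}\le R^{M+1}e^{T_0}\zeta^{-\varepsilon/4}\le e^{(1-3\varepsilon/4)T}e^{-\varepsilon\mu l/8}.$$
Now $q\ge e^T$ and $\log X\lesssim T+l$. Summing both contributions over $l>T-T_0\geq\varepsilon T$ proves (19).

*Step 4: resume at time $T_0$.* For large $T$, the proportion (18) exceeds the probability (19). Hence there are $c^*\in\mathcal S$ and a point $\tilde c$ as in Step 3 such that $|\tilde c-c^*|\lesssim\Delta_T$ and the event in (19) fails.

By (S), the planar term of $\Psi_{T_0}(\tilde c)$ and the terms with $l\le T-T_0$ have sum $\lesssim\Psi_{T_0}(c^*)\lesssim1$. Each remaining term is at most $e^{-\gamma l/2}$. Thus $\Psi_{T_0}(\tilde c)\lesssim1$.

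Starting from $(T_0,\tilde c)$, choose each move so that the new value of $\Psi$ is at most its mean. Then $\Psi$ stays $O(1)$ and eventually remains below $K$. Stop at a pair $(t^+,c^+)$ with $t^+\ge MT_0$ and $\Psi_{t^+}(c^+)\le K$.

The moves change only the last coordinate, by at most $2\Delta_{T_0}=2\eta_M$ in total. This gives the first assertion. The second follows from (S), by comparison with $c^*$ for $t'\le T_0$ and with the intermediate points for $t'>T_0$. Finally,
$$|c_k^+-p_k/q|\le2\eta_k,\qquad\Delta_{t^+}\le\eta_1\le\eta_k,\qquad\eta_k\lesssim q^{-(1-\varepsilon)(M+1)/k}.\qquad\square$$

To finish, start from a point of the given open set at a large time. One use of (14), followed by finitely many suitable moves, gives a nearby point with $\psi\le K$. Now apply Lemma 3 repeatedly.

The points converge to a limit $c$ in the open set, and each output $(t^+,c^+)$ satisfies $|c-c^+|\lesssim\Delta_{t^+}$. By (S), $\psi_{t'}(c)$ is bounded for all large times. Hence $c$ and $c_M$ are BA.

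Each application of Lemma 3 also supplies a denominator $q$ with $\|qc_k\|\lesssim q^{-\omega_k+(M+1)\varepsilon}$ for all $k$. These denominators tend to infinity. Replacing $\varepsilon$ by $\varepsilon/(M+2)$ completes the proof. $\square$

### 6.4. Proof of Theorem 2

**Proposition 2.** *Let $1\le N\le n^2$ and $\delta\in(0,1]^M$. Suppose that $[N,2N]$ contains at least $D\ge1$ elements of $B(2N,\delta)$. Put $v^2=ND/\max_\ell\{(n/N)^{\alpha_\ell}\delta_\ell^2\}$. Then*
$$R_n(c)\gtrsim(\log n)^{-p-1}\min\{v^p,\ N^{-sb}v^{p-b},\ N^{-sp}D^{p/b-1}\}.$$

*Proof.* Let $m_0$ be one of these elements and let $B_0=B(N/4,\delta)$. By (8), $\#B_0\gtrsim D$. The asserted bound is non-decreasing in $D$, so we may take $D=\#B_0$. Define
$$\varphi(t)=D^{-2}\cos(2\pi m_0t)\Big|\sum_{m\in B_0}e_m(t)\Big|^2.$$
Then $\|\varphi\|_\infty=\varphi(0)=1$ and $\|\varphi\|_1\le1/D$.

The frequencies of $\varphi$ satisfy $N/2\le|m|\le3N$ and $\|mc_\ell\|\le3\delta_\ell$. By (8) there are $O(D)$ of them, so the Cauchy–Schwarz inequality gives $\|\varphi\|_2^2\asymp1/D$. By (4), $I_m\lesssim D/v^2$ at each of them.

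Let $\varphi_1,\dots,\varphi_D$ be independent uniform translates of $\varphi$. At each $t$, the sum $\sum_i|\varphi_i(t)|$ has exponential moment at most $e^{e-1}$. As a function of $t$, it has Lipschitz constant $O(N^2)$. A union bound on a grid therefore gives translates with
$$\sum_i|\varphi_i(t)|\le\mathcal L:=C\log n\quad\text{for all }t.$$

If $\pi_0\ge p$, put $a=\min\{v,N^{-s}\}$ and $L=D$. Otherwise put
$$a=\min\{v,N^{-s}D^{1/b}\},\qquad L=\lfloor D\min\{1,(N^sa)^{-b}\}\rfloor\ge1.$$
For $\theta\in\{0,1\}^L$, let $f_\theta=\epsilon_0a\mathcal L^{-1}\sum_{i\le L}\theta_i\varphi_i$. Interpolation between $L^1$ and $L^\infty$ gives
$$\|f_\theta\|_{\pi_0}\le\epsilon_0a(L/D)^{1/\pi_0}\le\epsilon_0N^{-s}.$$
Thus $f_\theta\in\mathcal F$ for a small constant $\epsilon_0$.

Changing $\theta_i$ changes $D\langle f_\theta,\varphi_i\rangle$ by $\gtrsim a/\mathcal L$. By Lemma 1, the corresponding divergence is $\lesssim a^2/v^2\le1$. Apply the two-point bound [21, Theorem 2.2] and average over the other coordinates, as in Assouad's lemma. For every estimator and every $i\le L$, this gives
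$$2^{-L}\sum_\theta\mathbb E_\theta\big|D\langle\hat f-f_\theta,\varphi_i\rangle\big|^p\gtrsim(a/\mathcal L)^p.$$
Jensen's inequality gives $\sum_i|D\langle g,\varphi_i\rangle|^p\le D\mathcal L\|g\|_p^p$ for every $g$. Hence $R_n(c)\gtrsim\mathcal L^{-p-1}a^pL/D$, which implies the claim. $\square$

*Proof of Theorem 2.* Assume $\varepsilon<1$ and put $\eta=\varepsilon/(M+1)^2$. Take $c$ from Theorem 3(ii) with $\eta/2$ in place of $\varepsilon$. It satisfies (A).

Let $(x,z)$ attain the minimum in (10), with associated $w$, $d$ and $h$. Put
$$x'=x+\varepsilon<2,\qquad\delta_\ell=\min\{1,n^{\eta-w_\ell}\}.$$
For fixed $w$, each term defining $d(\cdot,w)$ has slope at least $1/(M+1)$. Hence $d(x',w)\ge d+(M+1)\eta$.

Let $k$ attain the maximum in $d(x',w)$, and put $\kappa=\kappa_k(x',w)\le x'$. If $k=0$, take $q=1$ and any large $n$. If $k\ge1$, then $\kappa>0$. In that case take a large denominator $q$ from Theorem 3(ii) and put $n=\lfloor q^{1/\kappa}\rfloor$. In both cases we obtain infinitely many $n$ with $n^\kappa\le q\lesssim n^\kappa$ and $q\le n^2$.

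Every multiple $m$ of $q$ in $[0,n^{x'}]$ satisfies
$$\|mc_\ell\|\le n^{x'}q^{-(M+1)/\ell+\eta/2}\le n^{\eta-w_\ell}\qquad(\ell\le k).$$
There are $\gtrsim n^{x'-\kappa}$ such multiples. Apply the box principle to $(mc_\ell)_{\ell>k}$ modulo $1$ and take differences. This gives
$$\#B(n^{x'},\delta)\gtrsim n^{d(x',w)}\ge n^{d+(M+1)\eta}.$$

On the other hand, $d\ge0$, and $d(x,\cdot)$ is $M$-Lipschitz in the maximum norm. Proposition 1 therefore gives $\#B(n^x,\delta)\lesssim n^{d+M\eta}$. So most elements of $B(n^{x'},\delta)$ exceed $n^x$ in modulus. For large $n$, some interval $[N,2N]$ with $n^x\le N\le n^{x'}$ contains at least $n^d$ of them.

Since $(n/N)^{\alpha_\ell}\delta_\ell^2\le n^{z+2\eta}$, Proposition 2 applies with $D=n^d$ and $v\ge n^{h-\eta}$. Hence
$$R_n(c)\gtrsim(\log n)^{-p-1}n^{-\varrho^*-p\eta-sp\varepsilon}.$$
As $\eta<\varepsilon$, the theorem follows. $\square$

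### 6.5. Proofs of the corollaries

*Proof of Corollary 1.* At an admissible point $w_M\le x/M$, so $\kappa_k\ge kw_M$ and $d\le x-Mw_M$. As $M\geq2$, it follows that $d\le x$ and $2h\le\beta x-\alpha_M$, where $\beta=2+\alpha_M$. Substitute these bounds in (10), and put
$$x_0=\frac{\alpha_M}{2s+\beta},\qquad x_1=\frac{\alpha_M}{2s-2/b+\beta}.$$
For $x\le x_0$, the first entry of $E$ is at least $spx_0$. For $x\ge x_1$, the third is at least $(sp-p/b+1)x_1$. Between these points, the lower bound for the second entry interpolates linearly between the same two values. Hence $\varrho^*\ge\varrho_0(\beta)$. The strict inequality holds because $\varrho_0$ is strictly decreasing. $\square$

*Proof of Corollary 2.* Here $E=p\max\{-h,sx\}$. Increasing $x$ with $z$ fixed preserves admissibility and increases $h$. Thus $\varrho^*=spx_*$, where $x_*$ is the least $x$ for which some admissible $(x,z)$ has $h\ge-sx$.

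Admissibility means
$$z\ge z_0:=\max_j\{(1-x)\alpha_j-2\omega_jx\}.$$
At $z_0$ we have $w_j=\omega_jx$ for some $j$. If $k\ge j$, then $\kappa_k=x$. If $k<j$, then $\kappa_k\ge kx/j$ and $\sum_{\ell>k}w_\ell\ge(j-k)x/j$. Therefore $d=0$ at $z_0$.

Write $2h=\max_kF_k$, where $F_k=2x-z-\kappa_k-\sum_{\ell>k}w_\ell$. As a function of $z$, $F_k$ is non-decreasing while at least two of $w_{k+1},\dots,w_M$ are positive, and non-increasing afterwards. Its maximum over $z\geq z_0$ is therefore attained at $z_0$ or, if $k\le M-2$, at $z=(1-x)\alpha_{k+2}$.

Put $u=(1-x)/x$. At $z_0$, the condition $h\ge-sx$ reads $u\le U$. At $z=(1-x)\alpha_{k+2}$, admissibility and $F_k\ge-2sx$ together read $u\le U_k$. This proves the general formula.

If $M=2$, then $U=\min\{(2s+5)/\alpha_1,(2s+2)/\alpha_2\}$. Also $U_0\alpha_2\le2s+2$ and $U_0\alpha_1\le2s+4$. So $U_0\le U$, which gives (2).

In the setting of (3), $U=(2s+1+2\omega_{M_0})/\alpha$. If $k+2>M_0$, then $U_k\le2\omega_{M_0}/(\alpha-\alpha_{k+2})\le U$, because $\omega_{M_0}\le M$. If $k+2\le M_0$, then $U_k\le(2s+2)/\alpha$, with equality for $k=0$. Hence $\alpha U^*=2s+2\nu$. $\square$

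## Appendix A. Proof of Lemma 1

Put $\theta=(1-\alpha_\ell)/2\in[0,1/2)$, and extend $\varphi$ by zero to $\mathbb R$. By the spectral representation of fractional Brownian motion, the variance is a constant multiple of $\int|\hat\varphi(\xi)|^2|\xi|^{-2\theta}d\xi$.

Since $\varphi$ is supported in $[0,1]$, we have $\sup_{|\xi|\le1}|\hat\varphi(\xi)|\lesssim\|\varphi\|_{H^{-\theta}(\mathbb R)}$. The variance is therefore comparable to $\|\varphi\|^2_{H^{-\theta}(\mathbb R)}$. This is the squared norm of $\varphi$ as a functional on $H^\theta(0,1)$.

For $\theta<1/2$, extension by zero is bounded from $H^\theta(0,1)$ to $H^\theta(\mathbb R)$ [16, Ch. 1, §11]. Hence $H^\theta(0,1)$ coincides with the periodic Sobolev space, with equivalent norms. Duality gives the first assertion.

By the Cameron–Martin theorem, channel $\ell$ contributes
$$\frac{n^{\alpha_\ell}}{2\sigma_\ell^2}\,\sup_{\psi}\frac{\langle g_\ell*\varphi,\psi\rangle^2}{\operatorname{Var}\int_0^1\psi\,dB_{H_\ell}}$$
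to the divergence. The first assertion and the Cauchy–Schwarz inequality give the second. $\square$
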